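# A DVORETZKY THEOREM FOR OPTIMAL TRANSPORT: CERTIFYING OUTPUT SEPARATION ON RANDOM SECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit certificates for the Wasserstein separation of two mixtures either vanish when moments match or lose powers of the distance. We show that the distance itself can be read off a random section of low dimension. Take two probability measures whose densities with respect to a standard Gaussian have $L^2$ norm at most $e^L$. Pull both densities back to an $m$-dimensional sphere by one random linear map, and normalise. With probability at least $1-e^{-L}$, the first Wasserstein distance is preserved up to relative error $O(L^4/\sqrt m)$ and additive error $e^{-L}$. The ambient dimension does not enter, and the densities need only be measurable. A corresponding inequality holds for every Wasserstein order, and its rate in $m$ is optimal up to logarithms. The proof restricts an optimal flow to the section and repairs its divergence by a series of tensor-valued correctors. We deduce a Johnson–Lindenstrauss lemma for such measures and an estimator that uses a dimension-free number of density evaluations. For Gaussian mixtures with bounded locations and bounded scale drift, we obtain a randomised certificate that never refuses a distinct pair and is within a factor $1-\varepsilon$ of the true first Wasserstein distance.

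## 1 Introduction

A conditional generative model assigns an output law $\mu_c$ to each condition $c$. The generalisation analysis of Pham (2026) assumes that this assignment is a coarse embedding,

$$a\,d_{\mathcal C}(c,c')-b\;\le\;W_2(\mu_c,\mu_{c'})\;\le\;A\,d_{\mathcal C}(c,c')+B. \tag{1}$$

Anonymous (2027) asks whether the lower bound can be certified for a fitted location-scale mixture. The moment certificate of that paper is dimension-free but vanishes when means and covariances agree. Its fallback is of degree six in the latent distance, has a dimension-dependent constant, and does not apply to Gaussian kernels. The paper also tries to measure the distance by empirical optimal transport. Already at $d=8$, sampling noise hides every pair of conditions.

These difficulties raise a more basic question. Does the transport distance between two such laws have to be computed in dimension $d$ at all? We prove that it does not.

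**(i) A Dvoretzky theorem.** Let $\gamma=N(0,\mathrm{Id}_d)$. Let $\mathbb S_m\subset\mathbb R^{m+1}$ be the sphere of radius $\sqrt m$, with geodesic distance and uniform probability $\sigma$. Let $G$ be a $d\times(m+1)$ matrix with independent $N(0,1/m)$ entries. The *section* of $\mu=f\gamma$ is

$$\mu_G(dy)=\frac{f(Gy)\,\sigma(dy)}{\int f(Gy')\,\sigma(dy')}. \tag{2}$$

Theorem 1 shows that $W_p(\mu_G,\nu_G)$ is close to $W_p(\mu,\nu)$ for $m$ independent of $d$. For $p=1$ the error is relative, down to exponentially small distances.

**(ii) A transfer theorem for flows.** Couplings cannot be restricted, since a point of the section is typically sent to a point outside it. Flows can be restricted, but they acquire a spurious divergence involving their derivative. Theorem 2 shows that this defect can be transported away for a small fraction of the cost of the flow.

**(iii) A complete certificate.** A transport problem on $\mathbb S_m$ can be discretised at a cost independent of $d$. Algorithm 1 uses this to certify almost all of $W_1$, with no hypothesis on moments.

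**Contributions.**

- A dimension-free section theorem for every $W_p$, without smoothness or low-dimensional structure (Theorem 1), and its anisotropic form (Proposition 1).
- The corrector expansion behind it (Theorem 2).
- Dimension reduction, dimension-free estimation and complete certification (Corollaries 1–3).
- Examples showing that the rate and the form of the error are necessary (Section 4).

## 2 Related Work and Background

**Random sections.** Dvoretzky's theorem, in the form of Milman (1971), says that a Lipschitz function is nearly constant on a random subsphere. Pisier (1986) gives the Gaussian formulation, and we use the Maurey–Pisier device of rotating a Gaussian vector towards an independent copy. The results closest to ours are the sampling theorems of Raz (1999) and Klartag & Regev (2011): a random subsphere sees nearly the correct *measure* of any set that is not too small. Our Lemma 4 is a Gaussian statement of that kind. A transport cost is harder to control, because the optimising test function is chosen after the section is drawn. We know of no earlier section theorem for transport distances.

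**Projections.** Sliced Wasserstein distances use marginals. In general they compare with $W_p$ only through dimension-dependent Hölder exponents; see Zighem (2026). Marginals lose information even near a Gaussian. A random marginal of dimension $m$ multiplies a degree-$k$ Hermite perturbation in one coordinate by about $(m/d)^{k/2}$, which no single rescaling undoes. The lemma of Johnson & Lindenstrauss (1984) applies to finite supports, but discretising a Gaussian takes exponentially many points in $d$. Niles-Weed & Rigollet (2022) treat measures that differ only on a low-dimensional subspace.

**Transport near a Gaussian.** Delon & Desolneux (2020) bound $W_2$ between Gaussian mixtures from above, with a gap controlled by covariance traces. Goldfeld & Greenewald (2020) prove parametric sample rates for Gaussian-smoothed $W_1$ and evaluate it with neural networks. Beigi et al. (2025) give efficient transports from a Gaussian whose cost meets Talagrand's entropy bound, which can greatly exceed the optimum. Dimension-free query bounds are known for testing Gaussian surface area (Kothari et al., 2014).

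**Gaussian calculus.** Norms $\|\cdot\|_s$ refer to $L^s(\gamma)$, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. We put $\|V\|_{H^1}=\|V\|_2+\|\nabla V\|_2$. The adjoint of $\nabla$ is
$$\delta V=x\cdot V-\operatorname{div}V,\qquad \|\delta V\|_2\le\|V\|_{H^1}.$$
The operator $\mathcal N=\delta\nabla$ multiplies Hermite polynomials of degree $k$ by $k$. Its negative powers are set to zero on constants, and $P_t=e^{-t\mathcal N}$ is the Ornstein–Uhlenbeck semigroup.

For each $y\in\mathbb S_m$ we have $Gy\sim\gamma$. Hence changing $f$ on a null set almost surely leaves (2) unchanged. The letter $C$ denotes constants that depend at most on $p$.

## 3 Method

### 3.1 Transport on a random section

**Theorem 1 (Dvoretzky theorem for transport).** *For every $p\in[1,\infty)$ there is a constant $C_p$ with the following property. Let $d\ge1$, $L\ge1$ and $m\ge C_pL^7$. Let $\mu=f\gamma$ and $\nu=g\gamma$ be probability measures with $\|f\|_2,\|g\|_2\le e^L$. With probability at least $1-e^{-L}$, both sections are defined and*

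$$\big|W_p(\mu_G,\nu_G)^p-W_p(\mu,\nu)^p\big|\;\le\;C_p\sqrt{\frac{L^{p+7}}{m}}\;W_p(\mu,\nu)+e^{-L}. \tag{3}$$

*The same holds if $\mathbb S_m$ carries the Euclidean distance of $\mathbb R^{m+1}$.*

The main ingredient concerns vector fields. For $V:\mathbb R^d\to\mathbb R^d$, let $V^G(y)$ be the component of $G^\top V(Gy)$ tangent to $\mathbb S_m$. For $\psi:\mathbb S_m\to\mathbb R$ put $\|\psi\|_*=\operatorname{Lip}(\psi)+\|\psi\|_{L^2(\sigma)}$. The *defect* of $V$ measures the failure of integration by parts on the section:

$$\mathcal D(V)=\sup_{\|\psi\|_*\le1}\left|\int\psi\,(\delta V)\circ G\,d\sigma-\int\langle\nabla\psi,V^G\rangle\,d\sigma\right|.$$

**Theorem 2 (Flow transfer).** *There is a universal $C$ such that, for every integer $r\ge2$, every $m\ge Cr^7$ and every $V\in H^1(\gamma;\mathbb R^d)$,*

$$\mathbb E\Big(\mathcal D(V)-C\sqrt{r^7/m}\,\|V\|_1\Big)_+\;\le\;Ce^{-r}\|V\|_{H^1}.$$

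The derivative of $V$ appears only with an exponentially small coefficient. This is why Theorem 1 needs no regularity.

*Proof idea.* On the section, $\operatorname{tr}\nabla V$ is replaced by the trace estimator of Hutchinson (1989) with $m$ Gaussian probes. Its error has size $|\nabla V|/\sqrt m$, which can be enormous. We write the tensor $\nabla V$ as a divergence and transfer that flow as well. This produces a new error one tensor order higher. As with correctors in homogenisation, we repeat. Each round costs a second-order Riesz transform and gains about $m^{-1/2}$ (Appendix A).

For Theorem 1, we transfer an optimal flow to bound the section cost from above. We restrict an optimal potential to bound it from below (Appendix B).

### 3.2 Anisotropic kernels

Whitening $N(0,\Sigma)$ turns the Euclidean norm into a weighted norm. Write $\mathbb R^d=\bigoplus_{b=1}^B\mathbb R^{d_b}$ and $|x|_\lambda^2=\sum_b\lambda_b|x_b|^2$, with $1/\kappa\le\lambda_b\le1$. Define sections on $(\mathbb S_m)^B$ through $y\mapsto(G_by_b)_b$ with independent $G_b$. Give this product the Riemannian metric $\sum_b\lambda_b\,ds_b^2$.

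**Proposition 1 (Weighted norms).** *If $B,\kappa\le e^L$, then (3) holds in this setting, with its first right-hand term multiplied by $\sqrt\kappa$.*

### 3.3 Dimension reduction and certification

**Corollary 1 (Johnson–Lindenstrauss lemma).** *Let $\mu^i=f_i\gamma$, $i\le M$, be probability measures with $\|f_i\|_2\le e^H$. For $\varepsilon,w,\alpha\in(0,1)$ put $L=1+H+2\log\frac{2M}{\varepsilon w\alpha}$. Each statement below holds for all $i,j$ at once, with probability at least $1-\alpha$.*

*(a) If $m\ge CL^8/\varepsilon^2$, then $|W_1(\mu^i_G,\mu^j_G)-W_1(\mu^i,\mu^j)|\le\varepsilon\max\{W_1(\mu^i,\mu^j),w\}$.*

*(b) If $m\ge CL^9/\varepsilon^2$, then $|W_2(\mu^i_G,\mu^j_G)-W_2(\mu^i,\mu^j)|\le\varepsilon$.*

By (b), both sides of (1) can be checked for $M$ conditions on a single section. The slopes $a,A$ are unchanged, and the slacks grow by $\varepsilon$.

**Corollary 2 (Dimension-free estimation).** *In the setting of Theorem 1, draw $n=\lceil e^{Cm(L+\log m)}\rceil$ uniform points $y_i\in\mathbb S_m$. Let $\widehat W$ be the $W_p$ distance between the probability measures on these points with weights proportional to $f(Gy_i)$ and $g(Gy_i)$. Then $|\widehat W-W_p(\mu_G,\nu_G)|\le e^{-L}$ with probability at least $1-Ce^{-L}$.*

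For mixtures, fix a reference covariance $\Sigma$. Choose units so that its eigenvalues lie in $[1/\kappa,1]$.

**Assumption 1 (Bounded locations and drift).** Both laws are mixtures, finite or infinite, of Gaussians $N(\theta,S)$. Writing $\Delta=\Sigma^{-1/2}S\Sigma^{-1/2}-\mathrm{Id}$, every component satisfies $|\Sigma^{-1/2}\theta|\le R$, $\|\Delta\|_F\le R$ and $\|\Delta\|_{\rm op}\le\frac12$.

**Algorithm 1** Certifying a pair of conditions

1. Whiten by $\Sigma$. Round the weights of the resulting norm up to integer powers of $1+\varepsilon/16$.
2. Set $L\leftarrow\lceil C+2R^2+\log(\kappa/(\varepsilon\alpha))\rceil$.
3. Draw a section with $m=\lceil C\kappa L^8/\varepsilon^2\rceil$. Compute $\widehat W$ on it for $p=1$.
4. If $e^{-L}\le\varepsilon\widehat W/8$, **return** $\rho=(1-\varepsilon/4)\widehat W$. Otherwise increase $L$ by one and go to line 3.

**Corollary 3 (Complete certificate).** *Let $\mu_c\ne\mu_{c'}$ satisfy Assumption 1, let $W=W_1(\mu_c,\mu_{c'})$, and let $\varepsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$, Algorithm 1 returns $\rho$ with*
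$$(1-\varepsilon)W\;\le\;\rho\;\le\;W\;\le\;W_2(\mu_c,\mu_{c'})$$
*after $\exp(\operatorname{poly}(L_*,\kappa,1/\varepsilon))$ density evaluations, where $L_*=1+R^2+\log\frac{\kappa}{\varepsilon\alpha}+\log_+\frac1W$. For $\kappa=1$ the count is $\exp(CL_*^9/\varepsilon^2)$.*

The count is independent of $d$ and of the number of components, and it is quasi-polynomial in $1/W$. Appendix C proves Proposition 1 and the corollaries.

## 4 Examples

We test the form of (3) on three analytic examples. All have $d=1$. After a rotation $Gy=sy_1$, where $s=|G|$ and $\sqrt m\,(s-1)\Rightarrow N(0,\frac12)$. The density of $y_1$ is proportional to $(1-y_1^2/m)^{(m-2)/2}$, and is within $O(1/m)$ of $\gamma$ in total variation.

**The rate $m^{-1/2}$ is attained.** Let $\mu=N(1,1)$ and $\nu=\gamma$. Then $\mu_G\propto e^{sy_1}\sigma$ and $\nu_G=\sigma$. The monotone coupling along meridians moves all mass in one direction. It is therefore optimal for $W_1$, with the latitude $\sqrt m\arcsin(y_1/\sqrt m)$ as witness. For $s\le2$ the mean latitude under $\mu_G$ is $s+O(1/m)$. Hence
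$$\sqrt m\,\big(W_1(\mu_G,\nu_G)-W_1(\mu,\nu)\big)\Rightarrow N(0,\tfrac12).$$

**For $p>1$ the error cannot be made relative.** Let $\mu$ be $\gamma$ conditioned on $\{|x|\le1\}\cup\{|x|\ge2\}$. Let $h=(x^2-b)\mathbf 1_{|x|\le1}$, with $b$ chosen so that $\int h\,d\gamma=0$, and let $\nu=(1+th)\mu$ for small $t>0$. Comparing quantiles gives $W_p(\mu,\nu)\le Ct$. On the section,
$$\int h(sy_1)\,d\sigma=(s-1)\|h\|_2^2+O\big((s-1)^2+1/m\big).$$
With probability bounded below, mass of order $t/\sqrt m$ must therefore cross a gap of width at least $\frac12$. When $t^{p-1}\ll m^{-1/2}$, the left side of (3) is then at least a constant times $W_p(\mu,\nu)/\sqrt m$.

**The norm bound and the additive term are needed.** Let $\nu=\gamma$ and $\mu=(1-t)\gamma+t\,\gamma(\cdot\mid x>2\sqrt m)$. If $s<2$, the two sections coincide, although $W_1(\mu,\nu)\ge2t\sqrt m$. For $t=\frac12$ we have $\|f\|_2\le e^{Cm}$, so $m$ must grow at least linearly in $L$. For $t=\gamma(x>2\sqrt m)$ we have $f\le2$, so some additive term is needed even for bounded densities.

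## 5 Limitations

**The power of $L$ is not known to be sharp.** For $W_1$, dimension of order $L^8/\varepsilon^2$ suffices. The examples show only that orders $L$ and $\varepsilon^{-2}$ are necessary for these sections.

**A common Gaussian reference is required.** For Laplace kernels, or for scale drift of large Frobenius norm, $L$ may be infinite or grow with $d$. The certificates of Anonymous (2027) remain the available tool there.

**The algorithm is a complexity bound.** Its evaluation count is far too large for practice, and we report no numerical experiments. Its guarantee is probabilistic. For $W_2$ we prove only additive accuracy, and we do not know whether relative accuracy holds under Assumption 1.

## 6 Conclusion

Two measures with controlled densities relative to a Gaussian reveal their transport distance on a random section whose dimension does not depend on the ambient one. For $W_1$ the accuracy is relative and the required dimension is polylogarithmic in the inverse distance. Output separation of the mixtures in Assumption 1 can therefore be certified at essentially its true value, including when moments match.

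## A Setup and Proof of the Flow Transfer Theorem

### A.1 Results used without proof

**(F1)** Meyer's inequality, with the constant of Arcozzi (1998). For $1<q\le2$, the Riesz transform $\mathcal R=\nabla\mathcal N^{-1/2}$ satisfies $\|\mathcal Ru\|_q\le\frac2{q-1}\|u\|_q$.

**(F2)** The Gaussian Hölder inequality (Chen et al., 2015). Let $x_1,\dots,x_r$ be jointly Gaussian, each with law $\gamma$, with joint covariance at most $q\,\mathrm{Id}$. Then $\mathbb E\prod_i\phi(x_i)\le\|\phi\|_q^r$ for $\phi\ge0$.

**(F3)** Hypercontractivity (Nelson, 1973). For $s\ge2$, the $L^s$ norm of a Gaussian polynomial of degree $k$ is at most $(s-1)^{k/2}$ times its $L^2$ norm.

The next two facts hold on $(\mathbb R^d,\gamma)$, on $(\mathbb S_m,\sigma)$ for $m\ge2$, and on the weighted products of Section 3.2. Densities and entropy are taken with respect to the reference measure.

**(F4)** Talagrand's inequality (Otto & Villani, 2000). The squared $W_2$ distance from a probability measure to the reference is at most four times its relative entropy. Also, 1-Lipschitz functions have sub-Gaussian tails about their mean, with universal constants.

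**(F5)** Bounded interpolants. If two probability measures have densities at most $K$, there is a random constant-speed geodesic $(X_t)_{t\in[0,1]}$ whose endpoints are a $W_p$-optimal coupling and such that every $X_t$ has density at most $K$. For $p>1$ this follows from displacement convexity; see Ambrosio et al. (2008, §9.4) for log-concave references and Kell (2017) for manifolds of nonnegative Ricci curvature. The case $p=1$ follows by taking a weak limit as $p\downarrow1$.

### A.2 Notation and two estimates

Fix an integer $r\ge2$ and $m\ge Cr^7$ with $C$ large. Put
$$q=1+1/r,\qquad \vartheta=\sqrt{r^7/m}.$$
Write $X\prec(a,b)$ if $\mathbb E(X-a)_+\le e^{-r}b$. Such bounds can be summed, or integrated over a parameter. Three further rules will be used:

- $\|X\|_{L^r}\le a$ implies $X\prec(ea,ea)$, because $(X-ea)_+\le|X|^r/(ea)^{r-1}$.
- $X\prec(a+e^{-r}b',b)$ implies $X\prec(a,b+b')$.
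- By Hölder's inequality with $\theta=2/(r+1)$,
$$\|\phi\|_q\le\|\phi\|_1^{1-\theta}\|\phi\|_2^\theta\le e^2\big(\|\phi\|_1+e^{-r}\|\phi\|_2\big). \tag{4}$$

**Lemma 1 (Second-order Riesz transforms).** *On Hilbert-valued functions, $\mathsf S=\nabla^2\mathcal N^{-1}$ and $\mathsf T=\nabla\mathcal N^{-1}\nabla$ have $L^q$ norms at most $18r^2$. Their $L^2$ norms are at most $1$ and $\sqrt2$, respectively.*

*Proof.* Given $F=(F_a)$, apply (F1) to $\sum_a\xi_aF_a$ with independent standard normals $\xi_a$, and average the $q$-th powers. For vectors $v_a$, the $L^q$ norm of $\sum\xi_av_a$ lies between $\sqrt{2/\pi}$ and $1$ times $(\sum|v_a|^2)^{1/2}$. So $\mathcal R$ has norm at most $3r$ on Hilbert-valued $L^q$.

On Hermite degree $k\ge2$, the operators $\mathcal R^2,\mathsf S,\mathsf T$ equal $\nabla^2$ divided by $\sqrt{k(k-1)}$, $k$ and $k-1$, respectively. They vanish on lower degrees. This gives the $L^2$ bounds and the identities
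$$\mathsf S=\big(1-(\mathcal N+2)^{-1}\big)^{1/2}\mathcal R^2,\qquad \mathsf T=\big(1+(\mathcal N+1)^{-1}\big)^{1/2}\mathcal R^2 .$$
Both resolvents are $L^q$ contractions, and $\sum_n|\binom{1/2}{n}|=2$. □

**Frames.** Let $U\in SO(m+1)$ have columns $u_0,\dots,u_m$, and set
$$y=\sqrt m\,u_0,\qquad x=Gy,\qquad \eta_k=\sqrt m\,Gu_k\quad(1\le k\le m).$$
For fixed $U$, the vectors $x,\eta_1,\dots,\eta_m$ are independent with law $\gamma$. Let $\mathcal A$ denote the Haar average over $U$ with $G$ fixed. In particular $\mathcal A\phi=\int\phi\circ G\,d\sigma$ for a function $\phi(x)$.

We have $|V^G(y)|^2=\frac1m\sum_k\langle\eta_k,V(x)\rangle^2$. Given $x$, this has the law of $|V(x)|^2\chi_m^2/m$. Hence
$$\big\|\,|V^G|-|V(x)|\,\big\|_{L^r(\eta)}\le C\sqrt{r/m}\;|V(x)|. \tag{5}$$

**Lemma 2 (One-sided sampling).** *If $\|\Phi(x,\cdot)\|_{L^r(\eta)}\le\phi(x)$ for all $x$, then $\mathcal A|\Phi|\prec(C\|\phi\|_q,\,C\|\phi\|_2)$.*

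*Proof.* Put $K=e^r\|\phi\|_2$. Then
$$\mathcal A|\Phi|\le e\,\mathcal A(\phi\wedge K)+e\,\mathcal A(\phi\mathbf 1_{\phi>K})+\mathcal A(|\Phi|-e\phi)_+ .$$
Each of the last two terms has mean at most $e^{1-r}\|\phi\|_2$.

The $r$-th moment of $\mathcal A(\phi\wedge K)$ is $\mathbb E\prod_{i\le r}(\phi\wedge K)(Gy_i)$, with independent $y_i\sim\sigma$. Outside an event of probability $r^2e^{-m/(2r^4)}\le e^{-2r^2}$, we have $|\langle y_i,y_j\rangle|/m\le r^{-2}$ for all $i\ne j$. The joint covariance of the $Gy_i$ is then at most $q\,\mathrm{Id}$. By (F2), the moment is at most $\|\phi\|_q^r+e^{-2r^2}K^r$. Thus $\|\mathcal A(\phi\wedge K)\|_{L^r}\le\|\phi\|_q+e^{-r}\|\phi\|_2$, and the rules above finish the proof. □

### A.3 The corrector identity

Let $Q_k=\eta_k\otimes\eta_k-\mathrm{Id}$ and $E_j=(\mathbb R^d\otimes\mathbb R^d)^{\otimes j}$, with $E_0=\mathbb R$. For $h\in E_j$ and $v\in\mathbb R^d\otimes E_j$ define

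$$\mathcal Q_j[h]=\operatorname*{avg}_{k_1,\dots,k_j}\langle h,Q_{k_1}\otimes\dots\otimes Q_{k_j}\rangle,\qquad J_k[v]=\operatorname*{avg}_{k_1,\dots,k_j\ne k}\langle v,\eta_k\otimes Q_{k_1}\otimes\dots\otimes Q_{k_j}\rangle .$$

Both averages run over *distinct* indices in $\{1,\dots,m\}$. Put $|J[v]|^2=\frac1m\sum_kJ_k[v]^2$. On tensor fields, $\nabla$ adds a new first index and $\delta$ contracts the first index.

**Lemma 3 (Correctors).** *(a) For polynomial $V:\mathbb R^d\to\mathbb R^d\otimes E_j$, $j<m$, and Lipschitz $\psi$ on $\mathbb S_m$,*
$$\mathcal A\big(\psi\,\mathcal Q_j[\delta V]\big)=\mathcal A\big(\psi\,\mathcal Q_{j+1}[\nabla V]\big)+\mathcal A\Big(\frac1{\sqrt m}\sum_k\langle\nabla\psi,u_k\rangle J_k[V]\Big). \tag{6}$$
*The last term is at most $\operatorname{Lip}(\psi)\,\mathcal A|J[V]|$ in absolute value. For $j=0$ it equals $\int\langle\nabla\psi,V^G\rangle\,d\sigma$.*

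*(b) Let $\beta=4\sqrt{r^3/m}$. For $1\le j\le r$,*
$$\sqrt r\,\|\mathcal Q_j[h]\|_{L^r(\eta)}\le\beta^j|h|,\qquad \big\||J[v]|\big\|_{L^r(\eta)}\le\beta^j|v| .$$

*Proof.* (a) Let $\Omega_k$ be differentiation along the rotation of the frame that turns $u_0$ towards $u_k$. Then
$$\Omega_kx=\eta_k,\qquad\Omega_k\eta_k=-x,\qquad\Omega_k\eta_l=0\ \ (l\ne k),\qquad\Omega_k\psi=\sqrt m\,\langle\nabla\psi,u_k\rangle .$$
For $j=0$ this gives
$$\Omega_k\langle\eta_k,V(x)\rangle=\langle\nabla V,\eta_k\otimes\eta_k\rangle-x\cdot V=\langle\nabla V,Q_k\rangle-\delta V .$$
For general $j$, the factors $Q_{k_i}$ with $k_i\ne k$ are constant along this rotation. Therefore
$$\frac1m\sum_k\Omega_kJ_k[V]=\mathcal Q_{j+1}[\nabla V]-\mathcal Q_j[\delta V].$$
Multiply by $\psi$ and integrate by parts, using the invariance of Haar measure. This proves (6). The remaining claims follow from Cauchy–Schwarz and the definition of $V^G$.

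(b) The $Q_k$ are independent and centred, with covariance operator at most $2\,\mathrm{Id}$. Each term of $\mathcal Q_j[h]$ thus has second moment at most $2^j|h|^2$, and terms with different index sets are orthogonal. Hence
$$\mathbb E\,\mathcal Q_j[h]^2\le2^j\tbinom mj^{-1}|h|^2\le(4j/m)^j|h|^2 .$$
The same count with $m-1$ indices gives $\mathbb EJ_k[v]^2\le(4j/m)^j|v|^2$. The degrees are $2j$ and $2j+1$. By (F3), and Minkowski's inequality in $L^{r/2}$ for $|J|^2$, both claims hold with the factor $r^{j+1/2}(4j/m)^{j/2}$. This is at most $\beta^j$, since $j^{j/2}\le2^jr^{(j-1)/2}$. □

**Lemma 4 (Two-sided sampling).** *For $\phi\in L^2(\gamma)$, $\big|\mathcal A\phi-\int\phi\,d\gamma\big|\prec(C\vartheta\|\phi\|_1,\,C\|\phi\|_2)$.*

*Proof.* By density, take $\phi$ polynomial. Use (6) with $j=0$, $\psi=1$ and $V=\nabla\mathcal N^{-1}\phi$. It gives $\mathcal A\phi-\int\phi\,d\gamma=\mathcal A\mathcal Q_1[\mathsf S\phi]$. Now apply Lemmas 3(b), 2 and 1 and then (4), noting that $18r^2\beta=72\vartheta$. □

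### A.4 Proof of Theorem 2

**Step 0 (reduction).** The defect is a seminorm in $V$, and $\mathbb E\mathcal D(V)\le\|\delta V\|_2+\|V\|_2\le2\|V\|_{H^1}$. Polynomials are dense in $H^1(\gamma)$, so we may take $V$ polynomial.

**Step 1 (expansion).** Set $V_0=V$ and, for $j\ge1$,
$$h_j=\nabla V_{j-1},\qquad \bar h_j=\int h_j\,d\gamma,\qquad V_j=\nabla\mathcal N^{-1}h_j=\mathsf T^jV .$$
Then $h_j=\bar h_j+\delta V_j$ and $h_{j+1}=\mathsf Sh_j$. Apply (6) to $V_0,\dots,V_{r-1}$ and add the identities. Cauchy–Schwarz gives, for every $G$,

$$\mathcal D(V)\le\sum_{j=1}^{r-1}\mathcal A|J[V_j]|+\sum_{j=1}^{r-1}\big(\mathcal A\,\mathcal Q_j[\bar h_j]^2\big)^{1/2}+\big(\mathcal A\,\mathcal Q_r[h_r]^2\big)^{1/2}. \tag{7}$$

The test function no longer appears on the right.

**Step 2 (correctors).** By Lemmas 1–3,
$$\mathcal A|J[V_j]|\prec\big(C(72\vartheta)^j\|V\|_q,\;C(\sqrt2\beta)^j\|V\|_2\big).$$
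We may assume $72\vartheta\le\frac12$. The first sum in (7) is then $\prec(C\vartheta\|V\|_q,\,C\|V\|_2)$.

**Step 3 (means).** Gaussian integration by parts gives $\bar h_j=\int x\otimes V_{j-1}\,d\gamma$. If $A$ is a linear map of Hilbert–Schmidt norm one, then $\|Ax\|_{r+1}\le\sqrt r$ by (F3) and Minkowski's inequality. Since $r+1$ is conjugate to $q$, duality yields $|\bar h_j|\le\sqrt r\,\|V_{j-1}\|_q$. By Jensen's inequality and Lemma 3(b), the second sum in (7) has $L^r$ norm at most
$$\sum_j\beta^j\|V_{j-1}\|_q\le C\vartheta\|V\|_q .$$

**Step 4 (remainder).** Since $\mathsf S$ contracts $L^2$, the last term in (7) has mean at most $\beta^r\|\nabla V\|_2\le e^{-r}\|\nabla V\|_2$.

Adding the three bounds and using (4) gives $\mathcal D(V)\prec(C\vartheta\|V\|_1,\,C\|V\|_{H^1})$. □

## B Proof of the Section Theorem

### B.1 A Lipschitz cost

For $D\ge1$ put $\Lambda=pD^{p-1}$. Let $c(u)=u^p$ for $u\le D$, and $c(u)=D^p+\Lambda(u-D)$ for $u>D$. Then $c$ is convex and $c(u)\le\min\{u^p,\Lambda u\}$. Let $\mathcal T_c$ be the optimal transport cost for $c(\operatorname{dist})$. It is $\Lambda$-Lipschitz in each argument with respect to $W_1$.

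**Lemma 5 (Effective diameter).** *On any space in (F4), take two probability measures whose densities have $L^2$ norm at most $e^H$, with $H\ge1$.*

*(a) $\mathcal T_c\le W_p^p\le\mathcal T_c+Ce^{H-D^2/128}$.*

*(b) Every $W_p$-optimal plan gives mass at most $e^{H-u^2/C}$ to $\{\operatorname{dist}>u\}$. In particular $W_p\le C\sqrt H$, and the mean squared displacement of the plan is at most $CH$.*

*Proof.* Take submeasures of the two measures with equal mass $s$. After normalisation, each has relative entropy at most $2(H+\log\frac1s)$, by Jensen's inequality. By (F4) and Markov's inequality, half of their mass can be coupled within distance $8(H+\log\frac1s)^{1/2}$. Repeat this on the remainders. The result is a coupling of the submeasures with
$$\text{mass}\{\operatorname{dist}>u\}\le\min\{s,\,e^{H-u^2/64}\}\qquad\text{for all }u\ge0. \tag{8}$$

(a) Take an optimal plan for $c$, and let $s$ be the mass it moves farther than $D$. That part costs at least $sD^p$. Recoupled by (8), it has $p$-th power cost at most $sD^p+\int_D^\infty pu^{p-1}e^{H-u^2/64}du$.

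(b) Let $s$ be the mass moved farther than $u$. That part of the plan is optimal between its own marginals. So (8) gives $su^p\le Cs(H+\log\frac1s)^{p/2}$. □

We use the dual form of the dynamic formulation of Benamou & Brenier (2000).

**Lemma 6 (Potentials).** *For probability measures $\alpha_0,\alpha_1$ with finite first moments on one of these spaces, there is a Lipschitz function $\psi_t(z)$, $t\in[0,1]$, with $\int\psi_1d\alpha_1-\int\psi_0d\alpha_0=\mathcal T_c(\alpha_0,\alpha_1)$ and, almost everywhere,*
$$|\nabla\psi|\le\Lambda,\qquad-\Lambda D\le\partial_t\psi\le0,\qquad\partial_t\psi+u|\nabla\psi|\le c(u)\ \text{ for all }u\ge0. \tag{9}$$

*Proof.* Take a $\Lambda$-Lipschitz optimal Kantorovich potential $\psi_0$, and set
$$\psi_t(z)=\inf_{z'}\big[\psi_0(z')+t\,c(\operatorname{dist}(z',z)/t)\big].$$
The function $t\,c(u/t)$ is $\Lambda$-Lipschitz in $u$, has $t$-derivative in $[-\Lambda D,0]$, and tends to $\Lambda u$ as $t\downarrow0$. This gives the first two bounds and continuity at $t=0$. Convexity of $c$ gives $\psi_{t+h}(z)\le\psi_t(z')+h\,c(\operatorname{dist}(z',z)/h)$. Differentiating along a geodesic of speed $u$ gives the third bound. □

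### B.2 Proof of Theorem 1

**Step 0 (conventions).** It suffices to treat large $L$ and to prove (3) with failure probability $Ce^{-L}$ and additive term $CL^Ce^{-L/p}$. The stated form then follows on replacing $L$ by a large constant multiple.

Put $r=\lceil10L\rceil$ and $D=24\sqrt L$. Write $\varrho$ for any quantity bounded in absolute value by $CL^Ce^{-L}$. Call an event *likely* if it fails with probability at most $Ce^{-L}$. By Markov's inequality,
$$X\prec(a,\,CL^Ce^{7L})\quad\Longrightarrow\quad X\le a+\varrho\ \text{ is likely}. \tag{10}$$
We use (10) a bounded number of times, and work on the intersection of all the likely events below.

**Step 1 (truncation and smoothing).** Put $\tau=e^{-4L}$ and
$$f'=f\mathbf 1_{f\le e^{7L}}+\int f\mathbf 1_{f>e^{7L}}d\gamma,\qquad\tilde f=P_\tau f'.$$
Define $g',\tilde g$ likewise, and let $\mu',\nu',\tilde\mu,\tilde\nu$ be the corresponding measures. The new densities are at most $2e^{7L}$ and have $L^2$ norm at most $2e^L$.

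Since $\|f-f'\|_1\le2e^{-5L}$, interpolation gives $\|f-f'\|_{4/3}\le Ce^{-2L}$. Also $f'-\tilde f=\delta Y$ with $Y=\int_0^\tau\nabla P_tf'\,dt$. The Hermite expansion gives
$$\|Y\|_2\le\sqrt\tau\,\|f'\|_2\le2e^{-L},\qquad\|\nabla Y\|_2\le2e^L .$$
A centred 1-Lipschitz function has $L^4$ norm at most $C$. Hence $W_1(\mu,\mu')+W_1(\mu',\tilde\mu)\le\varrho$.

We need the same comparison on the section. By Lemma 4, the averages $\mathcal Af,\mathcal Ag,\mathcal A\tilde f,\mathcal A\tilde g$ are likely within $C\vartheta+\varrho\le\frac12$ of one. By Markov's inequality, the four sections then likely have densities of $L^2(\sigma)$ norm at most $e^{3L}$. For $\|\psi\|_*\le1$,
$$\Big|\int\psi\,(f-\tilde f)\circ G\,d\sigma\Big|\le C\|(f-f')\circ G\|_{L^{4/3}(\sigma)}+\mathcal A|Y^G|+\mathcal D(Y).$$
The right side is likely at most $\varrho$. This follows from Markov's inequality for the first term, Lemma 2 and (5) for the second, and Theorem 2 for the third.

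By (F4), a 1-Lipschitz function with mean zero under one of the four sections satisfies
$$\|\psi\|_*\le C\sqrt L . \tag{11}$$
Taking $\psi$ with mean zero under $\tilde\mu_G$ gives $W_1(\mu_G,\tilde\mu_G)\le\varrho$. The same bounds hold for $\nu$.

Put $w=W_p(\mu',\nu')$ and $w_G=W_p(\tilde\mu_G,\tilde\nu_G)$. Both are at most $C\sqrt L$. Lemma 5(a) with $H=3L$, and the Lipschitz property of $\mathcal T_c$, give
$$\begin{aligned}W_p(\mu,\nu)^p&=w^p+\varrho=\mathcal T_c(\tilde\mu,\tilde\nu)+\varrho,\\ W_p(\mu_G,\nu_G)^p&=w_G^p+\varrho=\mathcal T_c(\tilde\mu_G,\tilde\nu_G)+\varrho .\end{aligned} \tag{12}$$

**Step 2 (the flow).** Let $(X_t)$ join $\mu'$ to $\nu'$ as in (F5), with densities $\rho'_t\le2e^{7L}$. Set
$$V'_t(x)=\rho_t'(x)\,\mathbb E[X_1-X_0\mid X_t=x],\qquad\rho_t=P_\tau\rho'_t,\qquad V_t=e^{-\tau}P_\tau V_t' .$$
Lemma 5(b) gives $\|V_t'\|_2^2\le CLe^{7L}$. Since $\|\nabla P_\tau\|_{2\to2}\le\tau^{-1/2}$,
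$$\|V_t\|_1\le w,\qquad\|V_t\|_{H^1}+\|\rho_t\|_2\le Ce^{6L}. \tag{13}$$
The equation $\partial_t\rho_t'=\delta V_t'$ holds weakly, and $\nabla P_\tau=e^{-\tau}P_\tau\nabla$. Thus $\rho_t=\rho_0+\int_0^t\delta V_s\,ds$ in $L^2(\gamma)$, with $\rho_0=\tilde f$, $\rho_1=\tilde g$ and $\rho_t>0$.

Define the action density $a=\int_0^1\rho_t\,c(|V_t|/\rho_t)\,dt$. The map $(\rho,V)\mapsto\rho\,c(|V|/\rho)$ is convex, so Jensen's inequality gives
$$\|a\|_1\le\mathbb E\,c(|X_1-X_0|)\le\min\{w^p,\Lambda w\}.$$
Also $\|a\|_2\le C\Lambda e^{6L}$ by (13).

Put $Z_i=\mathcal A\rho_i$ for $i=0,1$. Integrate over $t$ the bounds of Theorem 2 and of Lemma 2 with (5). By (4), (10) and (13), it is likely that
$$\int_0^1\Big[\mathcal D(V_t)+\mathcal A\big||V_t^G|-|V_t|\big|\Big]dt\le C\vartheta w+\varrho. \tag{14}$$
Testing with $\psi=1$ shows that (14) also bounds $|Z_1-Z_0|$.

**Step 3 (upper bound).** Take $\psi$ from Lemma 6 for $(\tilde\mu_G,\tilde\nu_G)$, shifted so that $\int\psi_1d\tilde\nu_G=0$. By (9) and (11), $\|\psi_t\|_*\le C\Lambda\sqrt L$. The normalisation gives
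$$Z_0\,\mathcal T_c(\tilde\mu_G,\tilde\nu_G)=\mathcal A(\psi_1\rho_1-\psi_0\rho_0)=\int_0^1\mathcal A\big(\partial_t\psi_t\,\rho_t+\psi_t\,\delta V_t\big)\,dt .$$
Here $\psi$ is evaluated at $y$, while $\rho_t$ and $V_t$ are evaluated at $Gy$. By the definition of the defect,
$$\mathcal A(\psi_t\,\delta V_t)\le\mathcal A\big(|\nabla\psi_t||V_t|\big)+\Lambda\,\mathcal A\big||V_t^G|-|V_t|\big|+C\Lambda\sqrt L\,\mathcal D(V_t).$$
Use (9) with $u=|V_t|/\rho_t$, and then (14):
$$Z_0\,\mathcal T_c(\tilde\mu_G,\tilde\nu_G)\le\mathcal Aa+C\Lambda\sqrt L\,\vartheta w+\varrho .$$
By Lemma 4, likely $\mathcal Aa\le(1+C\vartheta)\|a\|_1+\varrho$. Divide by $Z_0$, and use (12) and both bounds on $\|a\|_1$. This gives
$$w_G^p\le w^p+C\Lambda\sqrt L\,\vartheta\,w+\varrho. \tag{15}$$

**Step 4 (restricting the dual value).** Take $\varphi$ from Lemma 6 for $(\tilde\mu,\tilde\nu)$, with $\int\varphi_0\,d\gamma=0$, and clip it to $[-2\Lambda D,2\Lambda D]$. Clipping preserves (9). By Gaussian concentration and Cauchy–Schwarz, it changes the dual value by $\varrho$. Note that $\varphi$ does not depend on $G$.

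Since $\varphi\,\delta V=\delta(\varphi V)+\nabla\varphi\cdot V$, we can write $\varphi_1\rho_1-\varphi_0\rho_0=b+\delta F$, where
$$b=\int_0^1(\partial_t\varphi_t\,\rho_t+\nabla\varphi_t\cdot V_t)\,dt,\qquad F=\int_0^1\varphi_tV_t\,dt .$$
We have $\int b\,d\gamma=\mathcal T_c(\tilde\mu,\tilde\nu)+\varrho$ and $b\le\Lambda\int_0^1|V_t|\,dt$. Because $\mathcal T_c\ge0$, it follows that $\|b\|_1\le2\Lambda w+\varrho$. Also $\|F\|_1\le2\Lambda Dw$, and $\|b\|_2+\|F\|_{H^1}\le CL^Ce^{6L}$.

Apply Lemma 4 to $b$, and Theorem 2 with $\psi=1$ to $F$. It is likely that
$$\mathcal T_c(\tilde\mu,\tilde\nu)\le\mathcal A(\varphi_1\rho_1-\varphi_0\rho_0)+C\Lambda\sqrt L\,\vartheta w+\varrho .$$
Let $I=\int\varphi_1\circ G\,d\tilde\nu_G-\int\varphi_0\circ G\,d\tilde\mu_G$. The average on the right differs from $Z_0I$ by at most $2\Lambda D|Z_1-Z_0|$. Hence
$$w^p\le Z_0I+C\Lambda\sqrt L\,\vartheta w+\varrho. \tag{16}$$

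**Step 5 (lower bound).** Let $(y_t)$ join $\tilde\mu_G$ to $\tilde\nu_G$ as in (F5), and write $\mathbf E$ for expectation over this geodesic with $G$ fixed. Its speed $v$ satisfies $v\le\pi\sqrt m$ and $\mathbf Ev^p=w_G^p$. Each $y_t$ has density at most $4e^{7L}$.

Almost surely, $\varphi$ is differentiable at $(t,Gy)$ for almost every $(t,y)$. At such points $\nabla(\varphi_t\circ G)=(\nabla\varphi_t)^G$. Put
$$\zeta_t(y)=\big||(\nabla\varphi_t)^G(y)|-|\nabla\varphi_t(Gy)|\big| .$$
The chain rule and (9) give
$$I=\mathbf E\int_0^1\frac d{dt}\varphi_t(Gy_t)\,dt\le\mathbf E\,c(v)+\mathbf E\int_0^1v\,\zeta_t(y_t)\,dt .$$
By (5), $\zeta_t(y)\prec(z,z)$ for almost every $t$ and each $y$, where $z=C\Lambda\sqrt{r/m}$. The last term is at most
$$z\,w_G+4\pi\sqrt m\,e^{7L}\int_0^1\!\!\int(\zeta_t-z)_+\,d\sigma\,dt .$$
The second summand has mean at most $C\Lambda\sqrt r\,e^{-3L}$, so it is likely at most $\varrho$. Since $\mathbf E\,c(v)\le\min\{w_G^p,\Lambda w_G\}$, inequality (16) gives
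$$w^p\le w_G^p+C\Lambda\sqrt L\,\vartheta\,(w+w_G)+\varrho. \tag{17}$$

**Step 6 (assemble).** Use (15) if $w_G\ge w$, and (17) otherwise. In both cases
$$|w_G^p-w^p|\le C\Lambda\sqrt L\,\vartheta\,w+\varrho .$$
Now $\Lambda\sqrt L\,\vartheta\le C\sqrt{L^{p+7}/m}$, and (12) gives $w\le W_p(\mu,\nu)+|\varrho|^{1/p}$. With (12) and Step 0, this proves (3).

For the Euclidean distance on $\mathbb S_m$, note that
$$|y-y'|\le\operatorname{dist}(y,y')\le\min\{\tfrac\pi2,\,1+C\operatorname{dist}(y,y')^2/m\}\,|y-y'| .$$
The proof of Lemma 5(b) therefore applies to Euclidean-optimal plans too. In such a plan, moves longer than $C\sqrt L$ contribute $\varrho$ to either cost. So the two section costs differ by at most $C(L/m)W_p(\mu_G,\nu_G)^p+\varrho$. By (3) and $W_p(\mu,\nu)\le C\sqrt L$, this is at most $CL^{1+p/2}W_p(\mu,\nu)/m+\varrho$, which is absorbed as in Step 0. □

## C Anisotropic Kernels and the Corollaries

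### C.1 Proof of Proposition 1

Use one frame for each block. This gives vectors $\eta_{b,k}\in\mathbb R^{d_b}$ and rotations $\Omega_{b,k}$. Appendix A holds on $(\mathbb S_m)^B$ with the *unweighted* metric, after two changes.

- In Lemma 2 there is one Gram matrix for each block. The union bound gains a factor $B\le e^r$ and is still at most $e^{-2r^2}$.
- In Lemma 3, let $Q_k$ be block diagonal with blocks $\eta_{b,k}\otimes\eta_{b,k}-\mathrm{Id}$. Its covariance is still at most $2\,\mathrm{Id}$. Define $J_{b,k}$ with $\eta_{b,k}$ in place of $\eta_k$, and put $|J|^2=\frac1m\sum_{b,k}J_{b,k}^2$. The basic identity becomes $\sum_b\Omega_{b,k}\langle\eta_{b,k},V\rangle=\langle\nabla V,Q_k\rangle-\delta V$. The moment bounds sum over $b$, because $J_{b,k}[v]$ involves only block $b$ of the first index of $v$.

In Appendix B, measure distances and velocities in the weighted norm, and gradients in its dual. Estimate (5) holds in both norms, by applying it to each block and using Minkowski's inequality. Since $\lambda_b\le1$, a function that is $\Lambda$-Lipschitz for the weighted metric is also $\Lambda$-Lipschitz for the unweighted one. So Theorem 2 applies to the same test functions.

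The unweighted norms of $V_t$ in (13) grow by at most $\sqrt\kappa\le e^{L/2}$. This stays within the range of (10) and multiplies the main error by $\sqrt\kappa$. In Step 5 the speed bound grows by $\sqrt B\le e^{L/2}$, which the factor $e^{-3L}$ absorbs. □

### C.2 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 to every pair, using $M^2e^{-L}\le\alpha$ and $e^{-L/2}\le\varepsilon w/2$. For (b), note that if $u,u'\ge0$ and $|u'^2-u^2|\le tu+e^{-L}$, then $|u'-u|\le t+e^{-L/2}$. □

*Proof of Corollary 2.* As in Step 1, it is likely that $\mathcal Af,\mathcal Ag\ge\frac12$ and that $f\circ G$, $g\circ G$ have $L^2(\sigma)$ norm at most $e^{2L}$. Partition $\mathbb S_m$ into $K\le(C\sqrt m\,e^L)^{m+1}$ cells of diameter at most $e^{-L}/4$.

By Cauchy–Schwarz, the sampled unnormalised cell masses have total error at most $e^{2L}\sqrt{K/n}$ in expectation. So the normalised masses likely have total error at most $t=4e^{3L}\sqrt{K/n}$. Couple within cells as far as possible. Each discrete measure is then within $e^{-L}/4+\pi\sqrt m\,t^{1/p}\le e^{-L}/2$ of its section in $W_p$. The same proof works on $(\mathbb S_m)^B$, with $Bm$ in place of $m$. □

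*Proof of Corollary 3.* After whitening, a component $N(\theta,\mathrm{Id}+\Delta)$ has a density of squared $L^2(\gamma)$ norm
$$\det(\mathrm{Id}-\Delta^2)^{-1/2}\exp\big(\theta^\top(\mathrm{Id}-\Delta)^{-1}\theta\big)\le e^{3R^2}.$$
By Minkowski's inequality, both mixtures have $L^2$ norm at most $e^{2R^2}$.

Rounding changes $W$ by a factor at most $1+\varepsilon/32$. It leaves $B\le1+C\varepsilon^{-1}\log\kappa\le e^L$ blocks. Apply Proposition 1 and Corollary 2 with $L+C$ in place of $L$, enlarging the constants in $m$ and $n$. At level $L$, with probability at least $1-e^{-L}$,
$$|\widehat W-W|\le\tfrac\varepsilon8W+e^{-L}.$$
By the initial choice of $L$, these bounds hold at all levels with probability at least $1-\alpha$.

When the algorithm stops, $|\widehat W-W|\le\frac\varepsilon8(W+\widehat W)$. Hence $(1-\varepsilon/4)^2W\le\rho\le W$. It stops at the latest when $e^{-L}\le\varepsilon W/16$, since then $\widehat W\ge W/2$. This happens at a level $L\le CL_*$. Each level uses $\exp(CBm(L+\log(Bm)))$ evaluations, which gives the stated counts. □
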